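# Matching the Best Optimistic Estimate in a Single Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive top-$k$ subgroup discovery prunes its search tree with optimistic estimates. Conservative estimates prune more but take longer to compute, and which of $r$ given estimates is fastest depends on the data. Running all of them in parallel costs a factor $r$. We show that a single randomized search avoids this factor on every instance. Our bounds concern the expected time spent evaluating nodes, up to an additive number of evaluations that is polynomial in the depth, the branching factor and $r$ for fixed $\varepsilon$. For depth-first search whose order does not depend on the estimate, we match the best estimate within a factor $1+\varepsilon$. Against the best estimate combined with the best search order, we obtain the factor $e+\varepsilon$ with polynomial memory. We also prove lower bounds for black-box algorithms on general search trees. No constant below $e$ works for all $k$, $r$ and branching factors, even with unlimited memory. Deterministic algorithms lose a factor $\Omega(r/\log r)$, and matching a separate best choice at every node costs a factor $\Omega(r)$.

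## 1 Introduction

An optimistic estimate [Wro97] bounds the quality of all refinements of a subgroup, so that a search can skip them when the bound is too low. Grosskreutz, Rüping and Wrobel [GRW08] determined the most conservative estimates that can be computed from the size and class distribution of a subgroup. As these are expensive when there are many classes, they added a family of cheaper and weaker ones.

Their experiments show that the most conservative estimate need not give the fastest search. With the tight estimate, the runtime was between 1% and 3640% of the runtime with the cheapest one. The winner changed with the dataset, and even with the place where the data were stored. They recommended an intermediate estimate as a compromise.

The same choice arises in any branch-and-bound algorithm with several bounds, and it seems to require knowledge that only the finished search provides. The benefit of an estimate is the work it saves, and this work may be concentrated below a few nodes that no preliminary sample finds. The standard safeguard is a portfolio [GS01], which runs all $r$ candidates in parallel and loses a factor $r$.

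In this paper, we show that the choice can be made during the search, at a multiplicative cost independent of $r$. We assume no distribution on the data and no relation between the estimates. Our algorithms are randomized, but always return an exact result. Up to an additive polynomial number of node evaluations, we obtain

1. a depth-first search that is within a factor $1+\varepsilon$ of depth-first search with the best estimate, for a common order of the nodes;
2. a polynomial-memory search that is within a factor $e+\varepsilon$ of best-first search with the best estimate; and
3. black-box lower bounds, showing that $e$ is the best constant valid for all problem parameters, that randomization is necessary, and that the best node-by-node choice cannot be matched.

Section 2 describes the search problem and the cost model. Section 3 presents the two algorithms and Section 4 the lower bounds. Section 5 discusses related work and open questions.

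## 2 Preliminaries

We first fix the search problem, and then say how the use of an estimate is charged.

### 2.1 Subgroup Discovery as Tree Search

The subgroup descriptions are arranged in a finite rooted tree, in which the descendants of a node are refinements of it. The tree has at most $h$ levels, and each node has at most $b\ge 2$ children. Both bounds are known. In subgroup discovery, $h-1$ is the maximal description length and $b$ is at most the number of terms.

Every node $s$ has a real *quality* $q(s)$. The task is to return $k$ nodes of highest quality. We assume that there are at least $k$ nodes, and write $q^*$ for the $k$-th highest quality. During a search, $minQ$ is the $k$-th highest quality among the distinct nodes seen so far, or $-\infty$ if there are fewer than $k$. Thus $minQ\le q^*$.

### 2.2 Optimistic Estimates and Their Cost

**Definition 1.** *An* optimistic estimate *is a real function $oe$ on the nodes such that $oe(s)\ge q(s')$ for every proper descendant $s'$ of $s$.*

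As in [GRW08], the descendants of $s$ are pruned when $oe(s)<minQ$. We are given $r$ estimates $oe_1,\dots,oe_r$. A rule such as "use the tight estimate on the first three levels and the cheapest one below" is itself an estimate, and may be one of them.

A *visit* of $s$ with estimate $d$ returns $q(s)$, $oe_d(s)$ and the ordered list of children of $s$. It takes a fixed positive integer number $\tau_d(s)$ of time units, which need not be known beforehand. A *plain visit* returns only $q(s)$ and the children, and takes at most $\min_d\tau_d(s)$ units. Visits may be suspended or abandoned. We put $\bar\tau_d=\max_s\tau_d(s)$ and $\bar\tau=\max_d\bar\tau_d$.

An algorithm learns about the instance only through visits. It may visit the root and any node that it has received and stored. Its *time* is the total time spent on visits, including repeated and abandoned ones. The instance is fixed before any random choices are made.

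## 3 Competing with the Best Estimate

This section defines two benchmarks and gives an algorithm for each.

### 3.1 A Definition of Competitiveness

List all nodes of the tree in preorder. The order of the children is part of the instance. It may, for example, be given by the cheapest estimate, but it does not change with $d$. Let $minQ(s)$ be the $k$-th highest quality among all nodes preceding $s$, or $-\infty$ if there are fewer than $k$. Pruned nodes never change $minQ$. Hence a depth-first search arrives at $s$ with the value $minQ(s)$, whatever estimates it has used.

**Definition 2.** *The* depth-first time *$D_d$ is the sum of $\tau_d(s)$ over the nodes $s$ all of whose proper ancestors have $oe_d\ge minQ(s)$. For an interval $I$ of the preorder, $D_d(I)$ is the part of this sum with $s\in I$. The* best-first time *$T_d$ is the sum of $\tau_d(s)$ over the nodes $s$ all of whose proper ancestors have $oe_d\ge q^*$.*

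A search that uses $oe_d$ at each node, with the above pruning rule, needs time at least $T_d$ in any order, even if it is told $q^*$. Best-first search attains $T_d$, but may store exponentially many nodes.

**Definition 3.** *Fix $k$, $b$ and $r$. An algorithm is* $\rho$-competitive *with a benchmark $C$ if it always returns a correct result and, for some polynomial $\pi$, its expected time on every instance is at most $\rho\, C+\pi(h)\,\bar\tau$.*

Running the $r$ searches in parallel is $r$-competitive with $\min_dD_d$ or with $\min_dT_d$, according to the kind of search.

**An Example.** The two benchmarks can be far apart even for a tight estimate. Take binary attributes $a,x_1,\dots,x_l,z_1,z_2$, admit only terms of the form "attribute $=1$", and add terms in this order. The database has the following 14 rows.

| Attributes equal to 1 | Positive rows | Negative rows |
|---|---|---|
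| $a,x_1,\dots,x_l$ | 1 | 1 |
| $a$ | 2 | 2 |
| $z_1,z_2$ | 2 | 0 |
| $z_1$ | 0 | 2 |
| $z_2$ | 0 | 2 |
| none | 2 | 0 |

A subgroup with $n_+$ positive and $n_-$ negative rows has Piatetsky-Shapiro quality $(n_+-n_-)/2$ and tight estimate $n_+/2$. Let $k=1$. Depth-first search enters $\{a\}$ first, which is also the child with the highest estimate, and visits at least $2^l$ nodes of quality 0. However, $q^*=1$, and only five nodes have an estimate of at least 1. Best-first search therefore makes $O(l)$ visits.

### 3.2 Depth-First Search

**Theorem 1.** *Let $0<\varepsilon\le1$ and let $\bar\tau$ be known. There is an always correct randomized algorithm that stores $O(hb+k)$ nodes and $O(r)$ further numbers, and has expected time at most*
$$(1+\varepsilon)\min_dD_d+\Theta_\varepsilon,\qquad\text{where }\ \Theta_\varepsilon=O\big(\varepsilon^{-3}\,h\,r\,\bar\tau\log(2r/\varepsilon)\big).$$
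*Moreover, for every partition of the preorder into intervals $I_1,\dots,I_m$, its expected time is at most $(1+\varepsilon)\sum_i\min_dD_d(I_i)+m\,\Theta_\varepsilon$.*

The state of a depth-first search consists of its next position $x$ in the preorder, its stack and its result list. We can *resume* a state with any estimate $d$ by visiting the proper ancestors of $x$ with $d$. This takes at most $(h-1)\bar\tau$ units. From then on, the search visits exactly the nodes from $x$ onward that are counted in $D_d$.

Put $\delta=\varepsilon/24$ and $a=\lceil h\bar\tau/\delta\rceil$. The algorithm keeps a probability vector $p$ on the estimates, initially uniform. It repeats the following *round* until the search ends.

1. Save the current state, with position $x$. Draw $i$ according to $p$, and independently draw $y$ uniformly from $\{1,\dots,a\}$.
2. Resume with estimate $i$, search for $y$ time units, and finish the visit in progress. Let $z$ be the node of that visit, or $z=\infty$ if the search ends in fewer than $y$ units. The next round starts after $z$.
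3. Define the losses $\ell_j=\min\{1,D_j([x,z])/a\}$. With probability $\delta/r$, compute them by resuming the saved state with each estimate and searching for at most $a$ units. In that case, update
$$p_j\ \leftarrow\ (1-\delta^2)\,\frac{p_je^{-\delta\ell_j}}{\sum_{j'}p_{j'}e^{-\delta\ell_{j'}}}+\frac{\delta^2}{r}.$$

The stretch $[x,z]$ on which the estimates are compared is chosen by one of the competitors, so the comparison is biased. The uniform distribution of $y$ makes this bias cancel on average.

*Proof.* Correctness and the memory bound are immediate. Given the past, the expected time of a round is at most
$$\frac a2+h\bar\tau+\delta(a+h\bar\tau)\ \le\ (1+6\delta)\frac a2. \tag{1}$$

Let $z_j(y')$ be the node that step 2 would produce with estimate $j$ and budget $y'$. Then $a\ell_j$ is the number of $y'\in\{1,\dots,a\}$ for which $z_j(y')$ is finite and does not come after $z$. Hence, if $z'$ is an independent copy of $z$, then given the past
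$$E\,\langle p,\ell\rangle=\Pr[z'\le z,\ z'<\infty]\ \ge\ \tfrac12-\Pr[z=\infty]. \tag{2}$$
Here we used that $\Pr[z'\le z]\ge\frac12$ by symmetry.

Fix an interval $I$ and an estimate $d$. Let $J$ be the number of rounds that start in $I$. The sums below run over these rounds, which are consecutive. At most one round has $z=\infty$, so (2) gives $E\sum\langle p,\ell\rangle\ge E[J]/2-1$. The stretches are disjoint, and all but the last lie in $I$, so $\sum\ell_d\le D_d(I)/a+1$.

We have $e^{-\delta\ell_j}\le1-\delta\ell_j+\delta^2/2$ and $\ln(1-\delta^2)\ge-2\delta^2$. An update therefore changes $\ln p_d$ by at least $\delta(\langle p,\ell\rangle-\ell_d-3\delta)$. As $\delta^2/r\le p_d\le1$ at all times, the total change is at most $\ln(r/\delta^2)$. The coin in step 3 is independent of the losses of its round, so
$$\frac{\delta^2}{r}\,E\sum\big(\langle p,\ell\rangle-\ell_d-3\delta\big)\le\ln(r/\delta^2).$$
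Together these inequalities give
$$\big(\tfrac12-3\delta\big)E[J]\le D_d(I)/a+2+r\delta^{-2}\ln(r/\delta^2).$$
Multiplying by (1) and using $(1+6\delta)/(1-6\delta)\le1+\varepsilon$, we see that these rounds take expected time at most $(1+\varepsilon)D_d(I)+\Theta_\varepsilon$. Summing over the intervals proves the theorem. □

### 3.3 Competing with the Best Search Order

We now turn to the stronger benchmark. The best estimate depends on $q^*$, and finding $q^*$ quickly may itself require the best estimate.

**Theorem 2.** *For every $\varepsilon>0$ there are a polynomial $\pi_\varepsilon$ and an always correct randomized algorithm that stores $O(k)+\pi_\varepsilon(h,b,r)$ nodes and numbers, and has expected time at most*
$$\min_d\big[(e+\varepsilon)\,T_d+\pi_\varepsilon(h,b,r)\,\bar\tau_d\big].$$
*The algorithm needs no information about the times $\tau_d(s)$.*

The algorithm divides the tree into subtrees and limits the time of each attempt on a subtree by a cap. Capped costs are bounded, so sampling predicts their sum for all estimates and all thresholds. A subtree that reaches its cap is divided further. We draw the caps from a heavy-tailed distribution, which makes the work lost in this way small.

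**Scans.** A *scan* of $s$ with estimate $d$ and threshold $\theta\in[-\infty,\infty)$ is a depth-first search of the tree formed by the ancestors of $s$ and the subtree of $s$. It starts at the root, and continues below a node $u$ exactly if $oe_d(u)>\theta$. A completed scan has visited every node of quality greater than $\theta$ in the subtree of $s$.

Let $F_d(s,\theta)$ be the time of this scan. A scan with threshold $+\infty$ does nothing and has time 0. As a function of $\theta$, $F_d(s,\theta)$ is a nonincreasing right-continuous step function. For integers $j\ge1$ we can thus define
$$x_d(s,j)=\min\{\theta\in[-\infty,+\infty]:F_d(s,\theta)<j\}.$$

**Lemma 1.** *There is an integer $R=O(h^2\log b)$ such that $x_d(s,j)$ can be computed in expected time at most $Rj$, storing $O(hb)$ nodes.*

The proof is in Appendix A.1.

**Parameters.** Let $\delta>0$ be small, with $1/\delta$ an integer. In the rest of this section, the constants in $O(\cdot)$ are absolute. Put
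$$\alpha=\frac{\delta}{\ln(1/\delta)},\qquad L=e^{1/\delta},\qquad K=\lceil hL^2\rceil,\qquad \Lambda=\big\lceil(h/\delta^2)^{1/\alpha}\big\rceil,$$
$$Z=\big\lceil2(bK\Lambda/\delta^2)^2\ln(4rK^2)\big\rceil,\qquad\Gamma=rZR\Lambda/\delta,\qquad P=2bK\Gamma.$$
For fixed $\delta$, all of these are polynomially bounded in $h$, $b$ and $r$.

The algorithm draws $V$ uniformly from $[0,1)$. It runs *phases* with scales $t=\lceil L^{i+V}\rceil$, for $i=0,1,\dots$, until one succeeds. Every phase starts from scratch. In a phase of scale $t$, we put $\Delta=\Gamma t$ and $W=K\Delta$. The phase is abandoned when its total time reaches $W$.

**The Frontier.** A phase keeps a set of nodes with disjoint subtrees, the *frontier*, which initially consists of the root. When a node $s$ joins the frontier, it independently draws a *cap* $t_s\in\{t,\dots,\Lambda t\}$ with
$$\Pr[t_s\ge y]=\min\{1,(t/y)^\alpha\}\qquad(y=1,\dots,\Lambda t). \tag{3}$$
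It also has a *ceiling* $\lambda_s$, which bounds the quality of the unvisited nodes in its subtree. The root starts with ceiling $+\infty$.

To *process* $s$ with $(d,\theta)$, we run the scan for at most $t_s$ units. If it finishes in fewer than $t_s$ units, we replace $\lambda_s$ by $\min\{\lambda_s,\theta\}$. Otherwise we *split* $s$: we make a plain visit and replace $s$ on the frontier by its children, which inherit its ceiling. Split nodes remain stored.

The phase *succeeds* as soon as all ceilings on the frontier are below $minQ$. Its result is then correct.

**Batches.** Frontier nodes are processed in *batches*. For a batch $B$, let $M=\sum_{s\in B}t_s$ and
$$f_d(\theta)=\sum_{s\in B}\min\{t_s,F_d(s,\theta)\}=\big|\{(s,j):s\in B,\ 1\le j\le t_s,\ x_d(s,j)>\theta\}\big|.$$
These sums always refer to the original members of $B$.

When $B$ is formed, we draw $Z$ of its $M$ pairs $(s,j)$ independently and uniformly. For each of them and each $d$, we compute $x_d(s,j)$ by Lemma 1. Let $\hat f_d(\theta)$ be $M/Z$ times the number of drawn pairs with $x_d(s,j)>\theta$.

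We also draw $U$ uniformly from $[0,1)$ and put $m_j=\delta\Delta e^{j+U}$ for $j\ge0$. Let $\theta_j$ be the smallest $\theta\in[-\infty,+\infty]$ with $\min_d\hat f_d(\theta)\le m_j$, and let $d_j$ attain the minimum at $\theta_j$. *Pass* $j$ processes with $(d_j,\theta_j)$ every member of $B$ that is still on the frontier. The passes are run in order, up to the first one with $\theta_j=-\infty$. This one comes at the latest when $m_j\ge M$.

**Rounds.** A phase repeats the following two steps.

1. Form one new batch from the frontier nodes that are not yet in a batch, if there are any.
2. Spend $\Delta$ time units on the scans of passes. Always work on a batch containing a frontier node of highest ceiling among the batched ones, suspending and continuing scans as necessary. End the round early if no batched frontier node has a ceiling above $-\infty$.

**Analysis of a Phase.** Fix an estimate $d$. Choose $\theta^*<q^*$ such that no value of $oe_d$ lies in $(\theta^*,q^*)$, and put
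$$g_s=F_d(s,\theta^*),\qquad T'=T_d+Ph\bar\tau_d/\delta.$$
Each split follows a scan of at least $t$ units. Hence at most $1+bW/t\le P$ nodes ever join the frontier. Inside the subtree of $s$, the scan defining $g_s$ visits only nodes counted in $T_d$. Consequently,
$$\sum_{s\in S}g_s\le T'\quad\text{for every set $S$ of at most $P$ nodes with disjoint subtrees.} \tag{4}$$

Call a frontier node *live* if its ceiling is at least $q^*$. A unit of scanning in step 2 is *useful* if some batched frontier node is live at that moment. The batch being worked on then contains a live node. Let $Y$ be the number of useful units, and let $X$ be $\Delta$ times the number of rounds begun. All passes together scan for at most $X$ units.

**Lemma 2.** *$X\le Y+(h+1)\Delta$. In particular, there are at most $2K$ rounds.*

*Proof.* If no frontier node is live, then every node of quality at least $q^*$ has been visited. Thus $minQ=q^*$ and the phase has succeeded. So every round starts with a live node.

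Ceilings never increase, and new live nodes are children of live nodes. The least level of a live node therefore never decreases. Call a round *idle* if, at some moment of step 2, no batched frontier node is live. All live nodes at that moment are children of nodes that were live when the round began, so the least level has increased. Hence at most $h$ rounds are idle. Every other round, except possibly the last, has $\Delta$ useful units. Finally, $Y\le K\Delta$ and $h+1\le K$. □

The next lemma shows that splitting hardly increases the benchmark's capped cost, although a node can lie below many successive frontier nodes.

**Lemma 3.** *Let $G=\sum_s\min\{t_s,g_s\}$, summed over all nodes that ever join the frontier. Then $E[G]\le(1+O(\delta))\,(T'+\delta E[X])$.*

*Proof.* The number $g_s$ is not random, and $t_s$ is independent of the event that $s$ joins the frontier. We may therefore compare expectations node by node.

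Call $s$ *light* if $g_s\le\delta\Lambda t$. Then $z=g_s/\delta$ is an integer with $z\le\Lambda t$. By (3), $\Pr[t_s\ge y]\le(z/y)^\alpha\Pr[t_s\ge z]$ for $y\le z$. Using $\sum_{y\le g}y^{-\alpha}\le g^{1-\alpha}/(1-\alpha)$ and $\delta^{-\alpha}=e^\delta$, we get
$$E\min\{t_s,g_s\}=\sum_{y=1}^{g_s}\Pr[t_s\ge y]\le\frac{e^\delta}{1-\alpha}\;g_s\Pr[t_s\ge g_s/\delta].$$
Now consider the nodes that join the frontier and have $t_s\ge g_s/\delta$. Those that are never split have $\sum g_s\le T'$ by (4). Each of the others used $t_s\ge g_s/\delta$ units in its last scan, so they have $\sum g_s\le\delta X$. The light nodes thus contribute at most $\frac{e^\delta}{1-\alpha}(T'+\delta E[X])$ to $E[G]$.

By (4), applied to each level, at most $hT'/(\delta\Lambda t)$ nodes that are not light join the frontier. Each contributes at most $E[t_s]\le\Lambda^{1-\alpha}t/(1-\alpha)$. As $\Lambda^\alpha\ge h/\delta^2$, their total is at most $\delta T'/(1-\alpha)$. The claim follows because $\alpha\le\delta$. □

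**Lemma 4.** *$E[Y]\le(1+\delta)\,e\,(E[G]+\delta E[X])+\Delta$.*

*Proof.* We use the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90]: the empirical distribution function of $Z$ independent draws differs somewhere from the true one by more than $\eta$ with probability at most $2e^{-2Z\eta^2}$. Every batch has $M\le P\Lambda t=2bK\Lambda\Delta$. For one batch and one estimate $i$, this gives
$$\Pr\Big[\sup_\theta|\hat f_i(\theta)-f_i(\theta)|>\delta^2\Delta\Big]\le\frac1{2rK^2}.$$
By Lemma 2, such a deviation occurs anywhere in the phase with probability at most $1/K$. As $Y\le K\Delta$, this case contributes at most $\Delta$ to $E[Y]$.

Suppose that no such deviation occurs. Then pass $j$ of a batch $B$ scans for at most $f_{d_j}(\theta_j)\le m_j+\delta^2\Delta\le(1+\delta)m_j$ units. If a useful unit is spent on pass $j\ge1$, then a live member of $B$ has survived pass $j-1$, so $\theta_{j-1}\ge q^*>\theta^*$. By the minimality of $\theta_{j-1}$,
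$$m_{j-1}<\hat f_d(\theta^*)\le f_d(\theta^*)+\delta^2\Delta.$$
Also $m_0\le e\delta\Delta$. Every pass that receives a useful unit therefore has $m_j\le a_B$, where $a_B=e\,(f_d(\theta^*)+\delta\Delta)$. Hence
$$Y\le(1+\delta)\sum_B\ \sum_{j:\,m_j\le a_B}m_j.$$

We bound the unconditional expectation of the right side. The number $a_B$ is determined before $U$ is drawn, and
$$E_U\sum_{j:\,m_j\le a_B}m_j=\int_0^{\ln(a_B/(\delta\Delta))}\delta\Delta\,e^u\,du\le a_B.$$
A node belongs to at most one batch, and a round forms at most one batch. Thus $\sum_Ba_B\le e\,(G+\delta X)$. □

*Proof of Theorem 2.* Lemmas 2 to 4 give
$$E[X]\le(e+O(\delta))T'+O(\delta)E[X]+(h+2)\Delta.$$
Since $X$ is bounded, we can solve for $E[X]$. Sampling takes expected time at most $rZR\Lambda t=\delta\Delta$ per round. The plain visits take at most $P\bar\tau_d\le\delta T'$ in total. With $h\Delta\le W/L^2$, we obtain
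$$E[\text{time of the phase}]\le(e+O(\delta))\,T'+O(W/L^2). \tag{5}$$
Appendix A.2 sums (5) over the phases and shows that the total expected time is at most $(e+O(\delta))T'$. The algorithm does not depend on $d$, so this holds for every $d$. Taking $\delta$ to be a sufficiently small multiple of $\varepsilon$ gives the time bound.

Apart from the result list, a phase stores at most $P$ nodes with their caps and ceilings. Each of its at most $2K$ batches needs $rZ$ sampled values and one suspended scan. □

## 4 Lower Bounds

We now show the limits of these results in the model of Section 2. The hard instances are abstract search trees, and we do not claim that they arise from the particular estimates of [GRW08]. They do, however, have the structure one expects of a family of increasingly conservative estimates.

**Definition 4.** *An instance is* graded *if no estimate increases from a node to its children, $oe_1\ge\dots\ge oe_r$, the times $\tau_1<\dots<\tau_r$ are known and independent of the node, and a plain visit takes one unit.*

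All bounds in this section allow unlimited memory, and hold even if the algorithm has to work only on graded instances.

### 4.1 The Constant $e$ Is Optimal

**Theorem 3.** *For every $\rho<e$ there are $k$, $b$ and $r$ such that no randomized algorithm is $\rho$-competitive with $\min_dT_d$.*

*Proof.* Let $A$ be a large integer. Put $b=A$, $r=A^2$, $\beta=A^{-3}$ and $\tau_d=d+1$. Starting from $k_{r+1}=1$, choose integers $k_r<k_{r-1}<\dots<k_A$ such that the binomial distributions $\mathrm{Bin}(k_m,1-\beta)$ and $\mathrm{Bin}(k_m-k_{m+1},1-\beta)$ have total variation distance less than $r^{-2}$. This is possible because, for fixed $k_{m+1}$, the distance tends to 0 as $k_m\to\infty$. Let $k=k_A$.

*The instances.* Take a complete $A$-ary tree with $w=A^H$ leaves, where $H$ is large, and replace each leaf by a path of $2r$ nodes. The last $r$ nodes of a path are its *slots* $1,\dots,r$. Slot $m$ has quality $-m$ if it is *marked*. All other nodes have quality $-r-1$. Above the paths, all estimates are 0. On a path, $oe_d$ is the maximum of $-d-\frac12$ and the highest quality on that path. These instances are graded.

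In the distribution $\mathcal I_0$, independently for each $m\in\{A,\dots,r\}$, slot $m$ is marked on a uniformly random set of $k_m-k_{m+1}$ paths. The distribution $\mathcal I_m$ differs only in that slot $m$ is marked on $k_m$ paths.

Under $\mathcal I_m$, slots $A,\dots,m$ carry exactly $k$ marks, so $q^*=-m$. Estimate $m$ prunes all but at most $k$ paths at their first node. For large $w$, therefore,
$$T_m\le(1+2/A)(m+1)\,w. \tag{6}$$

*Probes.* A completed visit with estimate $x$ on a path is a *probe* of size $x$. Visiting all of the first $r$ nodes of a path counts as one probe of size $r$. Since $\tau_x=x+1$, we can assign $x$ time units to each probe of size $x$ without assigning any unit twice.

A path is *$m$-probed* once a probe of size at least $m$ has been completed on it. Before that, no observation depends on whether its slot $m$ is marked. Let $\sigma_m$ be the first time at which $(1-\beta)w$ paths are $m$-probed, or $\infty$ if there is none. Then $\sigma_A\le\dots\le\sigma_r$.

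Under $\mathcal I_m$, a correct algorithm must $m$-probe every path. Otherwise we could raise the quality of slot 1 on such a path to $-m+\frac12$. This changes no observation, but makes the output wrong. The running time under $\mathcal I_m$ is thus at least $\sigma_m$.

Next, we compare the laws of $\sigma_m$ under $\mathcal I_0$ and $\mathcal I_m$. Fix the algorithm's random choices and the marks of the other slots. Reveal the marks of slot $m$ in the order in which paths become $m$-probed, continuing arbitrarily if the algorithm stops. Then $\sigma_m$ is determined by the first $(1-\beta)w$ revealed bits. Given the number of marks among them, these bits are uniformly arranged under both distributions. That number is hypergeometric, and converges to the respective binomial distribution as $w\to\infty$. For large $w$, the two laws of $\sigma_m$ hence have distance at most $r^{-2}$.

*A bound for every run.* Put $\mu_m=\frac1m-\frac1{m+1}$ for $A\le m<r$, put $\mu_r=\frac1r$, and let $\Phi=\ln\frac{r+1}A$. Then
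$$\sum_{m'\ge m}\mu_{m'}=\frac1m,\qquad\mu_m\ge r^{-2},\qquad\sum_m\mu_m(m+1)\le\Phi+2.$$

Consider a run in which all $\sigma_m$ are finite. At least $(1-r\beta)w=(1-1/A)w$ paths are $m$-probed by time $\sigma_m$ for every $m$. Take one of them. To each of its probes completed by time $\sigma_r$, attach the pair $(m,x)$, where $x$ is its size and $m$ is the least index such that it is completed by time $\sigma_m$. The time units of this probe contribute at least $x/m$ to $\sum_{m'}\mu_{m'}\sigma_{m'}$.

By the choice of the path, the intervals $\{m,\dots,x\}$ cover $\{A,\dots,r\}$. For $x\ge m$, the inequality $\ln u\le u/e$ gives
$$\sum_{y=m}^x\ln\frac{y+1}y=\ln\frac{x+1}m\le\frac{1+1/A}{e}\cdot\frac xm.$$
The path therefore contributes at least $e\Phi/(1+1/A)$. Summing over the paths,
$$\sum_m\mu_m\sigma_m\ge(1-2/A)\,ew\Phi. \tag{7}$$
Since $\mu_m\ge r^{-2}$, inequality (7) holds in every run for the truncated times $\min\{\sigma_m,\,ew\Phi r^2\}$ as well.

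*Conclusion.* Take expectations of the truncated inequality under $\mathcal I_0$, and then replace $\mathcal I_0$ by $\mathcal I_m$ in the $m$-th term. This loses at most $ew\Phi\sum_m\mu_m=ew\Phi/A$. Hence
$$\sum_m\mu_m\,E_{\mathcal I_m}[\text{time}]\ge(1-3/A)\,ew\Phi.$$
The additive term of Definition 3 is $o(w)$, because $h=H+2r$. Letting $H\to\infty$ and using (6), every competitive ratio is at least
$$e\cdot\frac{1-3/A}{1+2/A}\cdot\frac\Phi{\Phi+2}.$$
As $\Phi\ge\ln A$, this tends to $e$ for $A\to\infty$. □

### 4.2 Deterministic Algorithms and Node-by-Node Choices

Let $T_{node}$ be the least time of a search that knows the instance and picks, separately for each node, an estimate or a plain visit. It prunes below a node if the chosen estimate is less than $q^*$.

**Theorem 4.** *Let $k=1$ and $b=2$.*

*(a) A deterministic algorithm that is $\rho$-competitive with $\min_dD_d$ or with $\min_dT_d$ has $\rho\ge r/(8+4\log_2r)$.*

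*(b) A randomized algorithm that is $\rho$-competitive with $T_{node}$ has $\rho\ge(r+1)/25$.*

*Proof.* In both parts the root has quality 0, all other nodes have quality $-1$, and the estimates take the values $1$ (*high*) and $-1$ (*low*). In particular, $D_d=T_d$. A correct algorithm must *cover* every leaf, either by visiting it or by seeing a low value at a proper ancestor. Otherwise, we could give that leaf quality 1 and make all estimates high on its proper ancestors, without changing any observation.

(a) Take the complete binary tree with levels $0,\dots,H$. Let $\tau_d=2^d$, and let $oe_d$ be high exactly on the levels less than $H-d$. No visit covers more leaves than it takes time units. The time $X$ of the algorithm is therefore at least $2^H$.

Let $S_d$ be the set of nodes at which it has seen a high value of some $oe_{d'}$ with $d'\ge d$. A visit with $d'$ contributes less than $2\cdot2^{d'}$ to $\sum_d2^d|S_d|$, so this sum is at most $2X$. Define a second instance in which each $oe_d$ is high exactly on $S_d$ and its ancestors. It is graded, and the algorithm behaves on it as before.

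Choose $d$ with $|S_d|\le y$, where $y=2^{1-d}X/r\ge2^{H-d+1}/r$. In the second instance, $oe_d$ is high only on levels $i<H-d$, and on at most $\min\{2^i,y\}$ nodes of level $i$. The levels with $2^i\le y$ contribute at most $2y$ nodes, and there are at most $\log_2r$ other levels. Hence
$$T_d\le2^d\big(1+2y(2+\log_2r)\big)=2^d+X\,\frac{8+4\log_2r}r.$$
The claim follows for $H\to\infty$.

(b) Let $C=(r+1)!$. Take a complete binary tree with $w=2^H$ leaves, called *gates*, and attach a path of $C$ further nodes to each gate. Gates have height 1, their parents height 2, and so on. Independently, each node of height $i\in\{1,\dots,r\}$ is *lucky* with probability $p_i=2/(i+1)$. Let $oe_d(s)$ be low exactly if $s$ or one of its ancestors is a lucky node of height at most $d$. Put $\tau_d=Cp_d2^{d-1}$. Then $\tau_{d+1}\ge\frac43\tau_d$, and the instance is graded.

Knowing the instance, we can descend by plain visits and prune each topmost lucky node with the estimate given by its height. The expected pruning time per gate is $Cc_r$, where $c_0=0$ and $c_i=p_i^2+(1-p_i)c_{i-1}$. This recursion gives $i(i+1)c_i\le4+(i-1)i\,c_{i-1}$, so $c_r\le4/(r+1)$. There are fewer than $w$ plain visits. Hence $E[T_{node}]\le5wC/(r+1)$.

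Now consider any algorithm. Say that a completed visit of $s$ with $d$ *exposes* the nodes of heights $1,\dots,d$ among $s$ and its ancestors. Give a credit of $C2^{i-1}$ for each exposed lucky node of height $i$, that is, $C$ for each gate in its subtree. For each gate, covering the end of its path requires either $C$ visits on that path or such a credit. Thus time and credit add up to at least $wC$.

Whether a node is ever exposed is independent of whether it is lucky. An exposed node of height $i$ therefore yields expected credit $\tau_i$. A visit with $d$ exposes at most one node of each height $i\le d$, and $\sum_{i\le d}\tau_i\le4\tau_d$. So the expected credit is at most four times the expected time, and the latter is at least $wC/5$. Letting $H\to\infty$ gives $\rho\ge(r+1)/25$. □

## 5 Summary and Discussion

We have studied the trade-off between conservative and cheap estimates observed in [GRW08], and have shown that a randomized search can resolve it while it runs. Table 1 collects the results.

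**Table 1.** Competitive ratios for $r$ estimates, in the sense of Definition 3

| Benchmark | Algorithms | Ratio |
|---|---|---|
| $\min_dD_d$ | randomized | at most $1+\varepsilon$ |
| $\min_dT_d$ | randomized | at most $e+\varepsilon$; no constant below $e$ for all $k,b,r$ |
| either of these, $k=1$, $b=2$ | deterministic | between $r/(8+4\log_2r)$ and $r$ |
| $T_{node}$, $k=1$, $b=2$ | randomized | at least $(r+1)/25$ |

Choosing among bounds during a search has been studied in planning [DKM12, TBS+13] and, with bandit algorithms, in constraint solving [BBP15]. To our knowledge, these methods rest on idealized models or experiments, and give no worst-case comparison of the total time with that of the best bound. Search parameters can also be learned with guarantees from a distribution of instances [BDSV18], whereas our setting has one instance only.

The update in Section 3.2 is the fixed-share rule [HW98], applied in randomly chosen rounds as in label-efficient prediction [CLS05]. Combining online algorithms within a factor $1+\varepsilon$ is known for metrical task systems [BB00], also with limited access to the algorithms [ACE+23]. There the requests supply common rounds for all competitors. A search has no such rounds, and the random budget replaces them. The symmetry in (2) resembles the one used for dueling bandits [DHS+15].

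The randomly shifted targets in Section 3.3, and the weighting argument behind (7), come from online bidding, where the constant $e$ is classical [CKNY08]. The counting of idle rounds follows the analysis of parallel branch-and-bound in [KZ93]. The necessity arguments of Section 4 are in the style of [DP85]. Finding thresholds by budgeted depth-first searches, as in Lemma 1, is a known technique of memory-bounded search with one estimate [KSW86, PPSV15, HLL+19, BDHK22]. Those algorithms need less memory than ours, but their guarantees lose at least a logarithmic factor against best-first search.

We have not run experiments. The algorithm of Theorem 1 is a small change to an existing depth-first search. Theorem 2 is an asymptotic result: the degree of $\pi_\varepsilon$ in $h$ is $O(\varepsilon^{-1}\log\varepsilon^{-1})$, and its constants are very large. It would be useful to make this overhead polynomial in $1/\varepsilon$. The best ratio for small $k$ also remains open, since Theorem 3 lets $k$ grow. Finally, one would like to compete with an exponentially large class of rules for choosing estimates, at an overhead polynomial in the logarithm of its size.

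## A Remaining Steps in the Proof of Theorem 2

### A.1 Computing the Critical Thresholds

We prove Lemma 1. Let $F^i(\theta)$ be the time of the scan restricted to the first $i$ levels, and let $x^i$ be the least $\theta$ with $F^i(\theta)<j$. Then $x^1\le\dots\le x^h=x_d(s,j)$.

We first visit the root for at most $j$ units. If the visit takes $j$ units or more, the answer is $+\infty$. Otherwise $x^1=-\infty$, and every $x^i$ is at most the estimate of the root.

Suppose that $x^i$ is known. The $i$-level scan with threshold $x^i$ takes fewer than $j$ units. On $[x^i,\infty)$, the function $F^{i+1}$ can change only at values $oe_d(u)$ of nodes $u$ visited by that scan. So $x^{i+1}$ is either $x^i$ or one of at most $b^h$ such values. A candidate $\theta$ is tested by running the $(i+1)$-level scan for at most $j$ units, which tells us whether $x^{i+1}\le\theta$.

We test $x^i$, and then perform a binary search with random pivots, storing only the interval of undecided values. To draw a pivot, we repeat the $i$-level scan and pick by reservoir sampling a uniformly random node whose value is undecided. An iteration takes at most $2j$ units. With probability at least $\frac12$, it decides at least a quarter of the undecided nodes. The expected number of iterations is thus $O(h\log b)$. Summing over the levels proves the lemma.

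### A.2 Summing over the Phases

Phase $i$ has time limit $W_i\in[w_i,2w_i]$, where $w_i=K\Gamma L^{i+V}$. By (5) and Markov's inequality, given $V$ it fails with probability $O(T'/W_i+L^{-2})$, independently of the earlier phases.

Let $i^*$ be the first index with $w_i\ge T'$. Since $T'\ge K\Gamma$, we have $w_{i^*}=T'L^{V'}$ with $V'$ uniform in $[0,1)$. The phases before $i^*$ take expected time at most
$$2\int_0^{\log_L(T'/(K\Gamma))}K\Gamma L^u\,du\ \le\ \frac{2T'}{\ln L}=2\delta T'.$$

Phase $i^*$ has $W_{i^*}\le2LT'$, so by (5) its expected time is at most $(e+O(\delta))T'$. It fails with probability $O(E[L^{-V'}]+L^{-2})=O(\delta)$.

Suppose that it fails, and fix $V$. For $n\ge1$, phase $i^*+n$ has a time limit between $L^nT'$ and $2L^{n+1}T'$. If it is run, its expected time is $O(L^{n-1}T')$. For an absolute constant $c$, it fails with probability at most $c/L$ if $n=1$, and at most $c/L^2$ if $n\ge2$. For small $\delta$, the remaining expected time is therefore
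$$O(T')+\sum_{n\ge2}\frac cL\Big(\frac c{L^2}\Big)^{n-2}O(L^{n-1}T')=O(T').$$
As this case has probability $O(\delta)$, the total expected time is at most $(e+O(\delta))T'$.
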